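\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Curvature Does Projection-Free Online Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Online Convex Optimization (OCO) when the feasible set is accessed through a Linear Optimization Oracle. With a constant number of calls per round, the optimal dimension-free regret is of order $T^{3/4}$ on general sets, while $\widetilde O(\sqrt T)$ is achievable on strongly convex sets. We determine the regret for every degree of curvature and every oracle budget. To each convex body we attach a function $\Lambda(h)$, its radius of curvature at resolution $h$. With $Q$ calls in total, the minimax regret is $\sqrt T+\eps T$, where $\eps$ solves $\eps Q=\sqrt{2\Lambda(\eps)\Lambda(\eps/Q)}$. This holds up to a factor $O(\kappa\ln T)$, where $\kappa$ is the ratio of the outer and inner radii of the set, and a similar equation covers strongly convex losses. The upper bound is attained by a deterministic algorithm, and the lower bound applies to all randomized algorithms. As a consequence, one call per round allows $\widetilde O(\sqrt T)$ regret on $q$-uniformly convex sets if and only if $q\le4$. Past this threshold the minimax regret is $\widetilde\Theta(T^{(3q-6)/(4q-4)})$. For strongly convex losses it is $\widetilde\Theta(T^{(2q-4)/(3q-2)})$ for every $q\geq 2$.
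\end{abstract}

\section{Introduction}
In Online Convex Optimization (OCO), a learner repeatedly picks a point $x_t$ from a convex set $\K\subset\reals^d$ and is then charged a convex loss $f_t(x_t)$. Its regret after $T$ rounds is $\max_{u\in\K}\sum_{t\le T}(f_t(x_t)-f_t(u))$. Projected gradient descent has regret $O(\sqrt T)$ for convex losses \cite{Zin03} and $O(\ln T)$ for strongly convex ones \cite{HAK07}, in any dimension. Projections can be expensive, and projection-free algorithms replace them with calls to a Linear Optimization Oracle (LOO).

The cost of this replacement depends on the shape of $\K$. On general sets, one call per round gives regret $O(T^{3/4})$ \cite{HK12}, which is now known to be optimal \cite{WGKT26,Agg26,Sin26}. On strongly convex sets, Mhammedi \cite{Mha22} obtained $\widetilde O(\sqrt T)$ with two calls per round. He also showed that artificially curving a general set gives a new trade-off between regret and computation. His results raise the question of how much curvature the optimal regret requires and, more generally, how curvature, oracle calls and regret can be exchanged for one another. We answer both questions.

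\paragraph{Contributions.}
We measure curvature by a function $\Lambda(h)$ that is defined for every convex body. Roughly, it is the largest radius of curvature of the boundary when features of depth below $h$ are ignored. Consider $\alpha$-strongly convex losses, with $\alpha=0$ allowed, and a budget of $Q$ calls. Our main result (Theorem~\ref{thm:main}) is that the dimension-free minimax regret is
\begin{equation}\label{eq:intro}
\min\{\sqrt T,1/\alpha\}+\eps T,\qquad\text{where}\qquad
\Big(\alpha+\frac1{2\Lambda(\eps)}\Big)\eps^2Q^2=\Lambda\Big(\frac{\eps}{Q}\Big),
\end{equation}
up to a factor $O(\kappa\ln T)$. Here $\kappa$ is the ratio of the radii of given outer and inner balls. Curvature thus matters at two resolutions. The coarse one governs how often the learner must move to a new part of the set. The fine one governs how many calls each move takes.

For $q$-uniformly convex sets, \eqref{eq:intro} has a threshold at $q=4$ (Table~\ref{tab}). Strong convexity, which is the case $q=2$, is therefore much more than $\sqrt T$ regret requires. At $q=4$ we improve the best bound we know of from $T^{3/4}$ to $\widetilde O(\sqrt T)$. For $q<4$, regret $O(\sqrt T)$ takes only a sublinear number of calls in total. For $q>4$ it is out of reach with $O(T)$ calls.

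\begin{table}[t]
\centering\small
\begin{tabular}{llllll}
\toprule
& & \multicolumn{2}{c}{Convex losses} & \multicolumn{2}{c}{Strongly convex losses}\\
Feasible set & $\Lambda(h)$ & Earlier & Minimax & Earlier & Minimax\\
\midrule
Strongly convex & $1$ & $\sqrt T$ & $\sqrt T$ & $\sqrt T$ & $1$\\
Unif.\ convex, $2<q\le4$ & $h^{2/q-1}$ & $T^{1-1/q}$ & $\sqrt T$ & $T^{\min\{1-\frac1q,\frac23\}}$ & $T^{\frac{2q-4}{3q-2}}$\\
Unif.\ convex, $q>4$ & $h^{2/q-1}$ & $T^{3/4}$ & $T^{\frac{3q-6}{4q-4}}$ & $T^{2/3}$ & $T^{\frac{2q-4}{3q-2}}$\\
Curved up to error $\gamma$ & $1+\gamma/h$ & $T^{3/4}$ & $\sqrt T+\sqrt\gamma\,T^{3/4}$ & $T^{2/3}$ & $1+\gamma^{1/3}T^{2/3}$\\
General & $2/h$ & $T^{3/4}$ & $T^{3/4}$ & $T^{2/3}$ & $T^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Regret with $O(1)$ calls per round, for fixed $\kappa$ and $\alpha$, omitting logarithmic factors. The earlier upper bounds are discussed under Related Works. The minimax rates follow from Theorem~\ref{thm:main} with $Q=T$.}
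\label{tab}
\end{table}

\paragraph{Related Works.}
On general sets, the rates $T^{3/4}$ and $T^{2/3}$ in Table~\ref{tab} are due to \cite{HK12} and \cite{GK21}. Weibel et al.\ \cite{WGKT26}, Aggarwal \cite{Agg26} and Sinha \cite{Sin26} proved that the first is optimal. The rate $\sqrt T+TQ^{-1/4}$ of \cite{Agg26} is the case $\alpha=0$, $\Lambda(h)=2/h$ of \eqref{eq:intro}, and in that case it is known without the factor $\kappa\ln T$. For strongly convex sets, Wan and Zhang \cite{WZ21} obtained $T^{2/3}$ for convex losses and $\sqrt T$ for strongly convex losses, before the improvement of \cite{Mha22}.

Less was known between these extremes. On a symmetric $q$-uniformly convex set one can regularize with a power of the gauge function. This costs one call per round, as in \cite{ALLW18}, and the standard analysis \cite{SST11} gives regret $T^{1-1/q}$. Follow-The-Leader has faster rates on curved sets if the sum of the gradients grows linearly \cite{HLGS17,Mol20,KdP21}. We make no growth assumption.

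In the offline setting, Pokutta \cite{Pok26} found the optimal LOO rates for smooth, strongly convex objectives over strongly and uniformly convex sets; see also Grimmer and Liu \cite{GL26}. Like \cite{Pok26}, we apply an accelerated method to the dual of a projection problem, which is smooth up to an additive error. The online problem requires tracking a moving solution at a much lower cost per round, and its exponents are different. Our barrier comes from linear bandits \cite{BCK12,KRdP21}, and the dual view of regret from \cite{SS07}. Blocking and the spreading of calls over a block appear in \cite{GK22,Agg26}. Our lower bound uses a chain of points like that of \cite{WGKT26} and a norm penalty like that of \cite{Agg26}. What we add is a way to give the chain any prescribed curvature while the oracle still reveals it one point at a time.

\paragraph{Outline.}
Section~\ref{sec:prelim} defines the model and the curvature profile. Section~\ref{sec:blocks} collects the tools behind the algorithm of \S\ref{sec:alg}. Section~\ref{sec:lower} gives the lower bound and the resulting characterization, and \S\ref{sec:disc} discusses limitations. Full proofs are in Appendix~\ref{app}.

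\section{Notation and Definitions}\label{sec:prelim}
Norms are Euclidean, and $\ball(\rho)$ is the closed ball of radius $\rho$ around the origin. The set $\K$ is compact and convex, with
\[
\ball(r)\subseteq\K\subseteq\ball(1),\qquad \kappa:=1/r.
\]
On input $\theta$, the LOO returns a maximizer $v(\theta)$ of $\ip\theta\cdot$ over $\K$. This also gives the support function $\sigma(\theta)=\ip{\theta}{v(\theta)}$, which is nonnegative and $1$-Lipschitz. For a unit vector $n$, let $\Gamma_n(u):=\sigma(n)-\ip nu$ be the depth of $u$ below the supporting hyperplane with normal $n$.

Fix $\alpha\in[0,1/2]$ and integers $T\ge2$ and $Q\ge1$. After playing $x_t$, the learner sees a subgradient $g_t$ with
\begin{equation}\label{eq:loss}
\|g_t\|\le1,\qquad f_t(u)\ge f_t(x_t)+\ip{g_t}{u-x_t}+\tfrac\alpha2\|u-x_t\|^2\quad\text{for all }u\in\K.
\end{equation}
We write $R_0:=\min\{\sqrt T,1/\alpha\}$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln T$.

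\begin{definition}\label{def:radius}
The \emph{radius of curvature of $\K$ at resolution $h>0$} is the smallest number $\Lambda_\K(h)$ such that
\[
\|u-v\|^2\le2\Lambda_\K(h)\,\big(h+\Gamma_n(u)\big)
\]
for all unit vectors $n$, all maximizers $v$ of $\ip n\cdot$ over $\K$, and all $u\in\K$.
\end{definition}

\begin{definition}
A \emph{profile} is a nonincreasing function $\Lambda\colon(0,1]\to[1,\infty)$ such that $h\Lambda(h)$ is nondecreasing and at most $2$. The set $\K$ \emph{has profile} $\Lambda$ if $\Lambda_\K\le\Lambda$ on $(0,1]$.
\end{definition}

These conditions exclude no set. Indeed, $\Lambda_\K$ is a supremum of functions $h\mapsto c/(h+c')$ with $0\le c\le2$ and $c'\ge0$, so $\max\{1,\Lambda_\K\}$ is always a profile.

For $q\ge2$, we call $\K$ \emph{$(\mu,q)$-uniformly convex} if $\frac{x+u}2+\ball(\mu\|x-u\|^q)\subseteq\K$ for all $x,u\in\K$. The case $q=2$ is strong convexity.

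\begin{lemma}\label{lem:examples}
(a) If $\K$ is $(\mu,q)$-uniformly convex, then $\Lambda_\K(h)\le\mu^{-2/q}h^{2/q-1}$.
(b) If $\K$ has profile $h^{2/q-1}$, then it is $(4^{-q},q)$-uniformly convex.
(c) If $\K$ is within Hausdorff distance $\gamma\le1$ of a convex body $\K'$ with $\sup_h\Lambda_{\K'}(h)\le R$, where $R\ge1$, then $\Lambda_\K(h)=O(R(1+\gamma/h))$.
\end{lemma}

\begin{definition}
Given a profile $\Lambda$, let $a(\eps):=\alpha+\frac{1}{2\Lambda(\eps)}$. The \emph{critical resolution} is
\[
\eps_Q:=\max\{\eps\in(0,1]:\ a(\eps)\,\eps^2Q^2\le\Lambda(\eps/Q)\}.
\]
\end{definition}

Profiles are continuous, $a$ is nondecreasing, and $\eps/4\le a(\eps)\le1$. So $\eps_Q$ exists, it is at least $1/Q$, and it solves the equation in \eqref{eq:intro} unless $\eps_Q=1$. We will also use that
\begin{equation}\label{eq:auto}
a(\eps)\eps^2Q^2\ge\Lambda(\eps/Q)\quad\Longrightarrow\quad (a(\eps)\eps Q)^2\ge a(\eps)\Lambda(\eps)\ge\tfrac12 .
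\end{equation}

A \emph{learner} knows $d,r,\Lambda,\alpha,T,Q$ and may be randomized. It learns about $\K$ only through at most $Q$ calls to the LOO. Its plays must lie in $\K$ almost surely whenever $\ball(r)\subseteq\K\subseteq\ball(1)$ and $\K$ has profile $\Lambda$. The \emph{minimax regret} $\mathcal R(T,Q)$ is the supremum over $d$ of the best worst-case expected regret of a learner.

\section{Building Blocks: Curvature and a Dual Potential}\label{sec:blocks}
Suppose that $\K$ has profile $\Lambda$. We use its curvature in two ways, one for each resolution in \eqref{eq:intro}.

\paragraph{Transferring curvature to the losses.}
Near the boundary, a quadratic term can be added to a loss at little cost, provided that it is accompanied by a linear term in the normal direction.

\begin{lemma}\label{lem:transfer}
For all $x,u\in\K$, unit vectors $n$ and $h\in(0,1]$,
\[
\ip n{x-u}-\frac{\|u-x\|^2}{4\Lambda(h)}\ge-2\big(h+\Gamma_n(x)\big).
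\]
\end{lemma}

Fix $\eps\in(0,1]$ and write $a=a(\eps)$. In round $t$ our algorithm chooses a switch $w_t\in\{0,1\}$, and a unit vector $n_t$ if $w_t=1$. It forms the surrogate
\begin{equation}\label{eq:surrogate}
\psi_t(u):=\ip{g_t+w_tn_t}{x_t-u}-\frac{a_t}2\|u-x_t\|^2,\qquad a_t:=\alpha+\frac{w_t}{2\Lambda(\eps)}.
\end{equation}
Terms multiplied by $w_t=0$ are read as zero. By \eqref{eq:loss} and Lemma~\ref{lem:transfer}, if $x_t,u\in\K$ then
\begin{equation}\label{eq:dominate}
f_t(x_t)-f_t(u)\le\psi_t(u)+2w_t\big(\eps+\Gamma_{n_t}(x_t)\big).
\end{equation}

\paragraph{The dual potential.}
For parameters $\beta_0,\lambda>0$, define
\begin{gather*}
F_t(u):=-\frac{\beta_0}2\|u\|^2+\sum_{s\le t}\psi_s(u),\qquad\beta_t:=\beta_0+\sum_{s\le t}a_s,\qquad S(\theta):=\lambda+\sigma(\theta),\\
\Phi(\theta):=\sigma(\theta)-\lambda\ln\frac{S(\theta)}\lambda,\qquad D_t(\theta):=\Phi(\theta)+\max_{u\in\reals^d}\{F_t(u)-\ip\theta u\}.
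\end{gather*}
The maximum is attained at $X_t(\theta):=(\nabla F_t(0)-\theta)/\beta_t$, and its value is a quadratic in $\theta$ with Hessian $I/\beta_t$. Moreover $\Phi=\varphi\circ\sigma$ with $\varphi'(s)=s/(\lambda+s)$, so $\Phi$ is convex. It is the conjugate of a logarithmic barrier in the gauge of $\K$. Let $\theta_t^*$ minimize $D_t$, and put
\[
x_t^*:=X_t(\theta_t^*),\qquad S_t^*:=S(\theta_t^*),\qquad e_t(\theta):=D_t(\theta)-D_t(\theta_t^*).
\]
We call $x_t^*$ the \emph{leader} and $e_t(\theta)$ the \emph{excess} of $\theta$.

\begin{lemma}\label{lem:excess}
For all $t\ge0$ and $\theta\in\reals^d$:
\begin{enumerate}
\item[(a)] $x_t^*+\ball(r\lambda/S_t^*)\subseteq\K$;
\item[(b)] $\|\theta-\theta_t^*\|^2\le2\beta_te_t(\theta)$ and $\|X_t(\theta)-x_t^*\|^2\le2e_t(\theta)/\beta_t$;
\item[(c)] $\sigma(\theta)-\ip\theta{x_t^*}\le\lambda\sigma(\theta)/S_t^*+e_t(\theta)$;
\item[(d)] if $e_t(\theta)\le\lambda/6$, then $S_t^*/2\le S(\theta)\le2S_t^*$.
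\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:drift}
If $x_t\in\K$, then $S_t^*\le S_{t-1}^*+4$ and $\sqrt{e_t(\theta)}\le\sqrt{e_{t-1}(\theta)}+3/\sqrt{\beta_{t-1}}$ for all $\theta$.
\end{lemma}

\paragraph{Transferring curvature to the dual.}
Call a convex function $f$ \emph{$(L,\delta)$-smooth} if, for a given choice of subgradients $G$,
\[
f(\theta+\Delta)\le f(\theta)+\ip{G(\theta)}\Delta+\tfrac L2\|\Delta\|^2+\delta\qquad\text{for all }\theta,\Delta.
\]
The function $\Phi$ is smoother where $S(\theta)$ is large. To use this globally, we modify it below a level $\bar S\ge\lambda$. Let $\bar\varphi$ have derivative $s/\max\{\lambda+s,\bar S\}$ and agree with $\varphi$ where $\lambda+s\ge\bar S$. Set $\Phi_{\bar S}:=\bar\varphi\circ\sigma$.

\begin{lemma}\label{lem:smooth}
The function $\Phi_{\bar S}$ is convex, and $\Phi_{\bar S}\ge\Phi$ with equality where $S(\theta)\ge\bar S$. With the subgradients $\bar\varphi'(\sigma(\theta))v(\theta)$, each of which costs one LOO call, it is $\big((\Lambda(h)+1)/\bar S,\ h\bar S\big)$-smooth for every $h\in(0,1]$.
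\end{lemma}

We minimize such functions with the Fast Gradient Method (FGM), whose guarantee we quote.

\begin{lemma}[Devolder, Glineur and Nesterov {\cite[\S5]{DGN14}}]\label{lem:fgm}
Let $f\colon\reals^d\to\reals$ be convex and $(L,\delta)$-smooth, with a minimizer $\theta^*$. Given $L$ and a starting point $\theta$, FGM with $N\ge1$ subgradient evaluations returns $\hat\theta$ such that
\[
f(\hat\theta)-f(\theta^*)\le2L\|\theta-\theta^*\|^2/N^2+N\delta .
\]
\end{lemma}

\section{A Projection-Free Algorithm for Every Curvature Profile}\label{sec:alg}

\paragraph{Warmup: following the exact leader.}
If $\theta^*_{t-1}$ were known, we could play $x^*_{t-1}$. This is a linear maximizer scaled by the factor $1-\lambda/S_{t-1}^*$, which recalls the scaled leader of \cite{Mha22}. The barrier would add only about $\lambda\ln T$ to the regret. But $\theta^*_{t-1}$ is too expensive to compute in every round.

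\paragraph{A practicable algorithm with stale dual points.}
We play $X_{t-1}(\theta)$ for an old dual point $\theta$, which we replace only when doing so lowers $D_t$. Staleness then does not affect the bound on the potential, and the main concern is feasibility.

The following rough count explains the parameters. Write $S=S(\theta)$ and $\beta=\beta_t$. The switches $w_t$ keep $\beta\gtrsim aS$. This is affordable because a large $S$ puts the play close to the boundary. By Lemma~\ref{lem:excess}, the play is feasible while the excess stays below $E\approx ar^2\lambda^2/S$. By Lemma~\ref{lem:drift}, this lasts about $\sqrt{\beta E}$ rounds. FGM reduces the excess by a constant factor in about $\sqrt{\beta\Lambda(\eps/Q)/S}$ calls. Both $\beta$ and $S$ cancel in the ratio, leaving $\kappa\lambda^{-1}\sqrt{\Lambda(\eps/Q)/a}$ calls per round. Equating this with $Q/T$ at $\lambda\approx\kappa\eps T$ gives the equation in \eqref{eq:intro}.

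The exact parameters are
\begin{equation}\label{eq:params}
C_0:=2^{14},\quad\lambda:=C_0\kappa\eps T,\quad\Xi:=\frac{ar^2\lambda^2}{32},\quad H:=a\eps^2Q^2,\quad\beta_0:=2a\lambda+b_0,
\end{equation}
where $b_0=\sqrt T$ if $\alpha\sqrt T\le\ln T$, and $b_0=0$ otherwise.

\begin{algorithm}[t]
\caption{Projection-free OCO with stale dual points}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T,Q,r,\alpha,\eps,\Lambda(\eps)$, and the parameters \eqref{eq:params}.
\STATE If $\lambda>T$, play $0$ in all rounds and stop. Otherwise set $\theta=0$ and $t_0=0$.
\WHILE{$t_0<T$}
\STATE Set $S=S(\theta)$, $\bar S=\max\{\lambda,S/2\}$, $E=\Xi/S$, $B=\lfloor\sqrt{\beta_{t_0}E}/12\rfloor$, $N=\lfloor QB/T\rfloor-1$.
\STATE Schedule $N$ steps of FGM on $D_{t_0}-\Phi+\Phi_{\bar S}$, started at $\theta$ with $L=20H/S$. Schedule one more call to evaluate $\sigma$ at the output $\hat\theta$.
\FOR{$t=t_0+1,\dots,\min\{t_0+B,T\}$}
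\STATE Play $x_t=X_{t-1}(\theta)$ and observe $g_t$.
\STATE If $\beta_{t-1}<aS$, set $w_t=1$ and $n_t=\theta/\|\theta\|$. Otherwise set $w_t=0$.
\STATE Update $F_t$ and $\beta_t$ using \eqref{eq:surrogate}.
\STATE Advance the schedule until $\lfloor Q(t-t_0)/T\rfloor$ of its calls have been made.
\ENDFOR
\STATE Set $t_0=t_0+B$. If $t_0<T$ and $D_{t_0}(\hat\theta)<D_{t_0}(\theta)$, set $\theta=\hat\theta$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\K$ have profile $\Lambda$, and let $\eps\in(0,1]$ satisfy
\begin{equation}\label{eq:cond}
a(\eps)\eps^2Q^2\ge\Lambda(\eps/Q)\qquad\text{and}\qquad a(\eps)\eps T\ge\tfrac14 .
\end{equation}
Against any adaptive sequence of losses satisfying \eqref{eq:loss}, Algorithm~\ref{alg} plays points of $\K$. It makes at most $Q$ LOO calls in total and at most $\lceil Q/T\rceil$ in any round. For an absolute constant $C$, its regret is at most
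\[
C\Big(\kappa\eps T\ln\frac2\eps+\min\Big\{\sqrt T,\frac{\ln T}\alpha\Big\}\Big).
\]
\end{theorem}

\paragraph{Parameter Tuning.}
If $Q\le T$, the second condition in \eqref{eq:cond} follows from the first by \eqref{eq:auto}. We can then take $\eps=\eps_Q$ whenever $\eps_Q<1$. For general $Q$ we can take $\eps=\max\{\eps_Q,R_0/T\}$, since $a(\eps)\ge\max\{\alpha,\eps/4\}$. The algorithm uses $O(d)$ memory, and $O(d)$ arithmetic operations per round and per call. The proof of Theorem~\ref{thm:upper} is in Appendix~\ref{app:upper}.

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $\Lambda,\alpha,T,Q$, there is a finitely supported distribution over sets and loss sequences on which every learner has expected regret at least $c\,(R_0+\eps_QT)$. The sets have profile $\Lambda$ and satisfy $\ball(2^{-9})\subseteq\K\subseteq\ball(1)$, and their dimension is polynomial in $T$ and $Q$. The losses are fixed in advance, and the bound holds even if each loss is revealed as a function on $\reals^d$ after the play.
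\end{theorem}

\begin{proof}[Proof sketch]
We hide a chain of $m$ clusters, each of $N$ points, with $mN\approx Q$. Passing to cluster $k$ moves a distance of order $\eps$ in a new direction $y_k$. Each point also has a private component of length about $\eps\sqrt N$. In phase $k$ the loss rewards $y_k$ and penalizes the norm of the private components. Within cluster $k$ the penalty cancels the reward. To profit, the learner must therefore find $y_{k+1}$ early, which takes $N$ calls. The average of the whole chain profits, because its private components average out.

We curve the set by placing a ball of concave radius around each convex combination of the points. The added bulge must be $O(\eps)$, which allows $m\eps^2\approx\eps\Lambda(\eps)$ when $\alpha=0$. The oracle must also prefer each point to its successors, by a margin larger than the bulge between them. There are about $Q$ margins and they sum to $O(\eps)$, which allows $N\eps^2\approx(\eps/Q)\Lambda(\eps/Q)$. The condition $mN\approx Q$ is then the equation in \eqref{eq:intro}. Appendix~\ref{app:lower} has the full proof.
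\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every profile $\Lambda$ and all $\alpha\in[0,1/2]$, $T\ge2$, $Q\ge1$ and $r\le2^{-9}$,
\[
c\,(R_0+\eps_QT)\ \le\ \mathcal R(T,Q)\ \le\ C\kappa\ln T\cdot(R_0+\eps_QT).
\]
The upper bound holds for every $r$, and is attained with at most $\lceil Q/T\rceil$ calls in each round.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $\eps_Q=1$, playing $0$ gives the upper bound. Otherwise apply Theorem~\ref{thm:upper} with $\eps=\max\{\eps_Q,R_0/T\}\ge1/T$.
\end{proof}

\begin{corollary}\label{cor:uc}
Fix $q\ge2$, $\mu\le4^{-q}$, $r\le2^{-9}$ and $\alpha$. The minimax regret over $(\mu,q)$-uniformly convex sets is
\[
\widetilde\Theta\Big(\sqrt T+T\,Q^{-\frac{q+2}{4q-4}}\Big)\ \text{ if }\alpha=0,\qquad
\widetilde\Theta\Big(1+T\,Q^{-\frac{q+2}{3q-2}}\Big)\ \text{ if }\alpha>0.
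\]
The upper bounds hold for all $\mu$ and $r$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:examples}, the class contains all sets with profile $h^{2/q-1}$. Each of its members has the profile $\min\{2/h,\max\{1,\mu^{-2/q}h^{2/q-1}\}\}$, which is of the same order. For either profile, the equation in \eqref{eq:intro} reads $\eps^{4-4/q}\asymp Q^{-1-2/q}$ if $\alpha=0$, and $\eps^{3-2/q}\asymp Q^{-1-2/q}$ if $\alpha>0$.
\end{proof}

\paragraph{Oracle Complexity.}
For convex losses, $\widetilde\Theta(T^{2(q-1)/(q+2)})$ calls are thus necessary and sufficient for $\widetilde O(\sqrt T)$ regret. The exponent is $1/2$ at $q=2$, equals $1$ at $q=4$, and tends to $2$ as $q\to\infty$. For $q<4$, Theorem~\ref{thm:upper} with $Q=\lceil(\sqrt T\ln T)^{(4q-4)/(q+2)}\rceil=o(T)$ gives regret $O(\sqrt T)$ with no logarithmic factor.

\section{Discussion}\label{sec:disc}
Theorem~\ref{thm:main} reduces the minimax regret of LOO-based learning to one scalar equation in the curvature of the set. Its bounds differ by a factor $O(\kappa\ln T)$, so it does not determine the regret on very thin sets. For uniformly convex sets the inner ball is a mild requirement, since any two known points at distance $\rho$ supply one of radius $\mu\rho^q$. The lower bound needs the dimension to grow with $T$ and $Q$, and better rates are possible in low dimension. Our analysis is Euclidean, and we have not optimized the constants. Finally, the algorithm relies on a valid profile to stay feasible. We leave open whether the same bounds can be reached when the profile is unknown.

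\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Lemmas \ref{lem:examples} and \ref{lem:transfer}}
\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $v=v(n)$. By Definition~\ref{def:radius},
\begin{equation}\label{eq:two}
\|u-x\|^2\le2\|u-v\|^2+2\|x-v\|^2\le4\Lambda(h)\big(2h+\Gamma_n(u)+\Gamma_n(x)\big).
\end{equation}
Now substitute $\Gamma_n(u)=\Gamma_n(x)+\ip n{x-u}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:examples}]
(a) Let $v$ maximize $\ip n\cdot$. Then $\Gamma_n(u)=2\Gamma_n(\frac{u+v}2)\ge2\mu\|u-v\|^q$. Hence
\[
h+\Gamma_n(u)\ge\max\{h,\mu\|u-v\|^q\}\ge h^{1-2/q}\mu^{2/q}\|u-v\|^2 .
\]

(b) For $x\ne u$, apply \eqref{eq:two} with $h=(\|u-x\|/4)^q\le1$. This gives $\Gamma_n(\frac{x+u}2)\ge\frac{\|u-x\|^2}{8\Lambda(h)}-h=h$ for every $n$, so $\frac{x+u}2+\ball(h)\subseteq\K$.

(c) Let $v'$ maximize $\ip n\cdot$ over $\K'$. Every $u\in\K$ is within $\gamma$ of a point of $\K'$ whose depth in $\K'$, in direction $n$, is at most $\Gamma_n(u)+2\gamma$. Thus $\|u-v'\|\le\gamma+\sqrt{2R(\Gamma_n(u)+2\gamma)}$. Applying this to $u$ and to a maximizer $v$ over $\K$ gives $\|u-v\|^2=O(R(\Gamma_n(u)+\gamma))$. Finally, $\Gamma_n(u)+\gamma\le(1+\gamma/h)(h+\Gamma_n(u))$.
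\end{proof}

\subsection{Proofs of Lemmas \ref{lem:excess}, \ref{lem:drift} and \ref{lem:smooth}}
\begin{proof}[Proof of Lemma \ref{lem:excess}]
We drop the index $t$. Optimality of $\theta^*$ means that $x^*\in\partial\Phi(\theta^*)$. By the chain rule, $x^*=(1-\lambda/S^*)v^*$ for some $v^*\in\K$ with $\ip{\theta^*}{v^*}=\sigma(\theta^*)$. Since $\ball(r)\subseteq\K$, convexity gives (a).

Let $z=S(\theta)/S^*$. Expanding the quadratic part of $D$ around $\theta^*$,
\begin{align*}
e(\theta)&=\Phi(\theta)-\Phi(\theta^*)-\ip{x^*}{\theta-\theta^*}+\frac{\|\theta-\theta^*\|^2}{2\beta}\\
&=\lambda(z-1-\ln z)+\Big[\Big(1-\frac\lambda{S^*}\Big)\sigma(\theta)-\ip\theta{x^*}\Big]+\frac{\|\theta-\theta^*\|^2}{2\beta}.
\end{align*}
All three terms are nonnegative, so each is at most $e(\theta)$. The third gives (b), because $X(\theta)-x^*=(\theta^*-\theta)/\beta$. The second gives (c). The first gives (d), because $z-1-\ln z>1/6$ outside $[1/2,2]$.
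\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Write $x^*=x^*_{t-1}$, $\beta=\beta_{t-1}$, $y=X_{t-1}(\theta)$ and $G=\nabla\psi_t(x^*)$. Since $x^*,x_t\in\K$ and $a_t\le1$, we have $\|G\|\le4$. By concavity of $\psi_t$,
\begin{equation}\label{eq:increment}
D_t(\theta)-D_{t-1}(\theta)=\max_u\Big\{\psi_t(u)-\frac\beta2\|u-y\|^2\Big\}\le\psi_t(x^*)+4\|y-x^*\|+\frac8\beta .
\end{equation}
Because $x^*\in\partial\Phi(\theta_{t-1}^*)$, every $\theta'$ satisfies
\[
D_t(\theta')\ge\Phi(\theta')-\ip{\theta'}{x^*}+F_t(x^*)\ge D_{t-1}(\theta^*_{t-1})+\psi_t(x^*).
\]
Take $\theta'=\theta_t^*$, subtract, and use Lemma~\ref{lem:excess}(b):
\[
e_t(\theta)\le e_{t-1}(\theta)+4\sqrt{2e_{t-1}(\theta)/\beta}+8/\beta=\big(\sqrt{e_{t-1}(\theta)}+\sqrt{8/\beta}\big)^2.
\]

For the other claim, let $\Delta=\theta_t^*-\theta^*_{t-1}$. Since $\theta_s^*=\nabla F_s(x_s^*)$ for all $s$, we have $\Delta=G-\beta_t(x_t^*-x^*)$. Monotonicity of $\partial\Phi$ gives $\ip\Delta{x_t^*-x^*}\ge0$. Hence $\|\Delta\|^2\le\ip G\Delta$ and $\|\Delta\|\le4$. The claim follows because $\sigma$ is $1$-Lipschitz.
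\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
The derivative $\bar\varphi'$ is nonnegative, nondecreasing and $(1/\bar S)$-Lipschitz. It is at most $\varphi'$, and $\bar\varphi=\varphi$ on $[\bar S-\lambda,\infty)$, so $\bar\varphi\ge\varphi$. This proves the first sentence. With $\nu=\bar\varphi'(\sigma(\theta))\le1$, it also gives
\[
\Phi_{\bar S}(\theta+\Delta)\le\Phi_{\bar S}(\theta)+\nu\big(\sigma(\theta+\Delta)-\sigma(\theta)\big)+\|\Delta\|^2/(2\bar S).
\]
If $\nu=0$ we are done. Otherwise $0<\nu\bar S\le\sigma(\theta)\le\|\theta\|$. Let $v=v(\theta)$ and $n=\theta/\|\theta\|$. For $u\in\K$,
\begin{align*}
\ip{\theta+\Delta}{u-v}&\le-\nu\bar S\,\Gamma_n(u)+\ip\Delta{u-v}\\
&\le\nu\bar Sh-\frac{\nu\bar S\|u-v\|^2}{2\Lambda(h)}+\ip\Delta{u-v}\le\nu\bar Sh+\frac{\Lambda(h)\|\Delta\|^2}{2\nu\bar S}.
\end{align*}
The maximum of the left side over $u$ is $\sigma(\theta+\Delta)-\sigma(\theta)-\ip v\Delta$. Multiply by $\nu$ and substitute in the first display.
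\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
If $\lambda>T$, the regret is at most $T<\lambda$. So assume $\lambda\le T$. From \eqref{eq:auto}, \eqref{eq:cond} and $\eps/4\le a\le1$ we have
\[
H\ge\Lambda(\eps/Q)\ge1,\qquad aH\ge\tfrac12,\qquad\lambda\ge C_0/4,\qquad a^2T\ge\tfrac1{16}.
\]
The last inequality gives $\sqrt T\le4aT$, and so $\beta_t\le7aT$ for all $t\le T$. Let $W_t=\sum_{s\le t}w_s$. If $w_t=1$, then $aS(\theta)>\beta_{t-1}\ge2a\lambda+aW_{t-1}$, so that
\begin{equation}\label{eq:switch}
\sigma(\theta)>\lambda+W_{t-1}.
\end{equation}
In particular $\theta\ne0$ and $n_t$ is well defined.

We prove by induction that
\begin{enumerate}
\item[(I)] $e_{t_0}(\theta)\le\Xi/S(\theta)$ at the start of every block;
\item[(II)] $\beta_t\ge aS_t^*/4$ for all $t\ge0$, and $x_t\in\K$ for all $t\ge1$.
\end{enumerate}
Both hold at time $0$, since $\theta_0^*=0$ and $S_0^*=\lambda$. Consider a block that starts at $t_0$, and assume (I) at $t_0$ and (II) up to $t_0$. Write $\beta=\beta_{t_0}$.

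\paragraph{The block length.}
We have $E\le\Xi/\lambda\le\lambda/32$, so Lemma~\ref{lem:excess}(d) gives $S/2\le S_{t_0}^*\le2S$. By (II) and Lemma~\ref{lem:drift},
\begin{equation}\label{eq:sizes}
\beta\ge aS/8,\qquad S\le2(\lambda+4T)\le10T.
\end{equation}
Hence $\sqrt{\beta E}\ge\sqrt{a\Xi/8}=C_0a\eps T/16\ge256$, and $B\ge\sqrt{\beta E}/24\ge1$.

\paragraph{Feasibility inside the block.}
Let $t$ be a round of the block, and assume (II) up to $t-1$. Since $3B/\sqrt\beta\le\sqrt E/4$, Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:inblock}
e_{t-1}(\theta)\le2E\le\lambda/16,\qquad\text{and hence}\qquad S/2\le S^*_{t-1}\le2S.
\end{equation}
By Lemma~\ref{lem:excess}(b) and (II),
\begin{equation}\label{eq:close}
\|x_t-x^*_{t-1}\|^2\le\frac{4\Xi}{S\beta_{t-1}}\le\frac{32\,\Xi}{a(S_{t-1}^*)^2}=\Big(\frac{r\lambda}{S^*_{t-1}}\Big)^2.
\end{equation}
So $x_t\in\K$ by Lemma~\ref{lem:excess}(a), and then $S_t^*\le S^*_{t-1}+4$. If $w_t=1$, we get $\beta_t=\beta_{t-1}+a\ge aS_t^*/4$. If $w_t=0$, we get $\beta_t\ge aS\ge aS^*_{t-1}/2\ge aS_t^*/4$, using $S^*_{t-1}\ge\lambda\ge4$. Thus (II) holds throughout the block.

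\paragraph{The new dual point.}
Since $\bar S\le S^*_{t_0}$, the function $D_{t_0}-\Phi+\Phi_{\bar S}$ lies above $D_{t_0}$ and has the same minimizer and minimum. By Lemma~\ref{lem:smooth} with $h=\eps/Q$, it is $(L,\delta)$-smooth with $\delta=\eps S/Q$, because
\[
\frac{\Lambda(\eps/Q)+1}{\bar S}+\frac1\beta\le\frac{4H}S+\frac8{aS}\le\frac{20H}S=L .
\]
Next, $Q^2\Xi/T^2=C_0^2H/32$ and $H\beta/S\ge1/16$. Therefore
\[
\frac{QB}T\ge\frac{C_0}{136}\sqrt{\frac{H\beta}S}\ge4,\qquad\text{and so}\qquad\frac{C_0}{272}\sqrt{\frac{H\beta}S}\le N\le\frac{QB}T .
\]
By (I) and Lemma~\ref{lem:excess}(b), $\|\theta-\theta_{t_0}^*\|^2\le2\beta E$. The two terms of Lemma~\ref{lem:fgm} are thus bounded by
\[
\frac{4L\beta E}{N^2}\le\frac{80\cdot272^2}{C_0^2}E\le\frac E{32},\qquad
N\delta\le\frac{\eps S\sqrt{\beta E}}{12T}=\frac{S^{3/2}\sqrt{32\beta/a}}{12C_0T^2}\,E\le\frac E{32}.
\]
The last step uses $S\le10T$ and $\beta\le7aT$. Hence $e_{t_0}(\hat\theta)\le E/16$.

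Suppose another block starts at $t_1=t_0+B$. Lemma~\ref{lem:drift} gives $e_{t_1}(\hat\theta)\le E/4$ and $e_{t_1}(\theta)\le2E$. The point $\theta'$ that the algorithm keeps therefore has $e_{t_1}(\theta')\le E/4$. By Lemma~\ref{lem:excess}(d), $S(\theta')\le2S^*_{t_1}\le4S$. So $e_{t_1}(\theta')\le\Xi/S(\theta')$, which is (I). This completes the induction. The bounds on the number of calls follow directly from the schedule.

\paragraph{The regret.}
For the dual point in use in round $t$, we have $X_{t-1}(\theta)=x_t$. The equality in \eqref{eq:increment} then gives
\[
D_t(\theta)-D_{t-1}(\theta)=\frac{\|g_t+w_tn_t\|^2}{2\beta_t}\le\frac2{\beta_t}.
\]
Replacing $\theta$ never increases the potential, and $D_0(0)=0$. So the final dual point has $D_T(\theta)\le\sum_t2/\beta_t$. For $u\in\K$ we have $\ip\theta u\le\sigma(\theta)$, and \eqref{eq:sizes} yields
\[
\sum_{t\le T}\psi_t(u)\le F_T(u)+\frac{\beta_0}2\le D_T(\theta)+\sigma(\theta)-\Phi(\theta)+\frac{\beta_0}2\le\sum_{t\le T}\frac2{\beta_t}+\lambda\ln\frac{10T}\lambda+\frac{\beta_0}2 .
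\]

It remains to pay for the switches. If $w_t=1$, then Lemma~\ref{lem:excess}(c), \eqref{eq:switch}, \eqref{eq:inblock} and \eqref{eq:close} give
\[
\Gamma_{n_t}(x_t)\le\frac{\sigma(\theta)-\ip\theta{x^*_{t-1}}}{\|\theta\|}+\|x_t-x_{t-1}^*\|\le\frac{2\lambda}{S^*_{t-1}}+\frac{\lambda}{16\,\sigma(\theta)}\le\frac{5\lambda}{\lambda+W_{t-1}} .
\]
The counter $W_{t-1}$ takes distinct values in these rounds, so $\sum_tw_t\Gamma_{n_t}(x_t)\le5+5\lambda\ln(1+T/\lambda)$. By \eqref{eq:dominate} and $T/\lambda\le1/\eps$, the regret is at most
\[
O\Big(\lambda\ln\frac2\eps\Big)+\frac{b_0}2+\sum_{t\le T}\frac2{\beta_0+\alpha t}.
\]
If $b_0=\sqrt T$, the last two terms total at most $3\sqrt T$. If $b_0=0$, then $\alpha>0$ and $\beta_0\ge\alpha$, so they total at most $2\alpha^{-1}\ln(1+T)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
It suffices to prove the bounds $\Omega(R_0)$ and $\Omega(\eps_QT)$ separately.

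\paragraph{The term $R_0$.}
This part is classical. Take $\K=[-1,1]$, for which $\Lambda_\K\le1$. Let $f_t(x)=s_tx/2+\alpha x^2/2$ with independent uniform signs $s_t$. The learner's expected loss is nonnegative. Compare with $-\rho\operatorname{sign}(\sum_ts_t)$, where $\rho=\min\{1,1/(4\alpha\sqrt T)\}$. Since $\mathbb E|\sum_ts_t|\ge\sqrt{T/2}$, the expected regret is at least $\rho\sqrt{T/8}-\rho\sqrt T/8\ge R_0/20$.

\paragraph{Parameters.}
Let $\eps=\eps_Q$ and $a=a(\eps)$. If $a\eps T<65$, then $a\ge\max\{\alpha,\eps/4\}$ gives $\eps T\le65R_0$, and we are done. So assume $a\eps T\ge65$. We have $a\eps^2Q^2\le\Lambda(\eps/Q)$. We also have $a\eps Q\ge1/4$, by \eqref{eq:auto} if $\eps<1$ and by $a\ge\eps/4$ if $\eps=1$. Set
\[
m=\Big\lceil\frac{64}{a\eps}\Big\rceil,\quad N=\Big\lceil\frac{16Q}m\Big\rceil,\quad M=mN,\quad c_0=10^{-6},\quad\omega=c_0\eps,\quad\eta=\frac\omega{320}.
\]
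Then $64\le m\le65/(a\eps)\le T$, $N\le5a\eps Q$ and $M\le325Q$. It follows that
\begin{equation}\label{eq:scales}
m\omega^2\le130c_0^2\,\eps\Lambda(\eps),\qquad N\omega^2\le5c_0^2\,(\eps/Q)\Lambda(\eps/Q).
\end{equation}

We build a set $\cK$ with $\ball(1/16)\subseteq\cK\subseteq\ball(1)$ and $\Lambda_\cK\le32\Lambda$, on which the expected regret is at least $\omega T/256$. The theorem then follows by passing to $\K=\cK/32$ and the losses $f_t(32x)/32$. This preserves \eqref{eq:loss} and divides the regret by $32$. It also gives $\Lambda_\K(h)=\Lambda_\cK(32h)/32\le\Lambda(h)$.

\paragraph{The set.}
The space is the orthogonal sum of a line, spanned by a unit vector $e$, and $m+M$ copies of $\reals^{d_0}$. We choose $d_0$ below. From each copy, draw a standard basis vector uniformly and independently. Call these \emph{hidden vectors} $y_1,\dots,y_m,z_1,\dots,z_M$, and put $y_{m+1}=0$. Index $i\le M$ belongs to cluster $k(i)=\lceil i/N\rceil$.

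Let $\mathcal P=\{p\in\reals^M_{\ge0}:\sum_ip_i\le1\}$. For $p\in\mathcal P$, let $P_k=\sum_{i:k(i)\ge k}p_i$, and define
\begin{align*}
V(p)&=\frac{P_1}2e+\omega\sum_{k\le m}P_ky_k+\omega\sqrt N\sum_{i\le M}p_iz_i,\\
b(p)&=\frac{1-P_1^2}{16}+\eta\Big[5-\frac1m\sum_{k\le m}P_k^2-\frac1M\sum_{i\le M}(3ip_i+p_i^2)\Big],\\
\cK&=\bigcup_{p\in\mathcal P}\big(V(p)+\ball(b(p))\big).
\end{align*}
The quadratic terms in $b$ create curvature. The linear terms make the oracle prefer small indices, like the offsets in the locally smoothed functions of \cite{GN15}. The bracket lies in $[0,5]$, so
\begin{equation}\label{eq:radius}
0\le b(p)\le(1-P_1)/8+5\eta .
\end{equation}
As $V$ is linear and $b$ is concave, $\cK$ is compact and convex. Taking $p=0$ shows that $\ball(1/16)\subseteq\cK$. By \eqref{eq:scales}, \eqref{eq:radius} and $h\Lambda(h)\le2$, we have $\cK\subseteq\ball(1)$.

For a unit vector $n$, the function $J_n(p)=\ip n{V(p)}+b(p)$ is a strictly concave quadratic. Let $p^*$ be its maximizer over $\mathcal P$. The unique maximizer of $\ip n\cdot$ over $\cK$ is $v=V(p^*)+b(p^*)n$.

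\paragraph{The curvature.}
Let $u=V(p)+b(p)\xi$ with $p\in\mathcal P$ and $\|\xi\|\le1$. Its depth is a sum of two nonnegative terms:
\begin{equation}\label{eq:depth}
\Gamma:=\ip n{v-u}=\big[J_n(p^*)-J_n(p)\big]+b(p)\big(1-\ip n\xi\big).
\end{equation}
By first-order optimality of $p^*$,
\[
\Gamma\ge J_n(p^*)-J_n(p)\ge\frac{(P_1^*-P_1)^2}{16}+\frac\eta m\sum_k(P_k^*-P_k)^2+\frac\eta M\|p^*-p\|^2 .
\]
Also $|P_k^*-P_k|\le1$ and $\|p^*-p\|^2\le2$. Using orthogonality, and then \eqref{eq:scales} and $M\le325Q$,
\begin{align*}
\|V(p^*)-V(p)\|^2&\le4\Gamma+m\omega^2\min\{1,\Gamma/\eta\}+N\omega^2\min\{2,M\Gamma/\eta\}\\
&\le4\Gamma+\Lambda(\eps)\min\{\eps,\Gamma\}+\Lambda(\eps/Q)\min\{\eps/Q,\Gamma\}.
\end{align*}
Fix $h\in(0,1]$ and let $Z=\Lambda(h)(h+\Gamma)\ge\Gamma$. For every $s\in(0,1]$ we have $\Lambda(s)\min\{s,\Gamma\}\le Z$. This follows from $s\Lambda(s)\le h\Lambda(h)$ when $s\le h$, and from $\Lambda(s)\le\Lambda(h)$ when $s>h$. Hence $\|V(p^*)-V(p)\|\le\sqrt{6Z}$.

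Now write
\[
v-u=\big(V(p^*)-V(p)\big)+\big(b(p^*)-b(p)\big)n+b(p)(n-\xi).
\]
The first term of \eqref{eq:depth} gives $|b(p^*)-b(p)|\le\Gamma+\sqrt{6Z}$, and $\Gamma\le\sqrt{2Z}$ because $\Gamma\le2$. The second term gives $b(p)^2\|n-\xi\|^2\le2b(p)^2(1-\ip n\xi)\le\Gamma\le Z$. Altogether $\|v-u\|\le8\sqrt Z$, which means that $\Lambda_\cK(h)\le32\Lambda(h)$.

\paragraph{The losses.}
Let $\Pi$ be the orthogonal projection onto the $M$ copies of $\reals^{d_0}$ from which the $z_i$ are drawn. It is not random. Define
\[
\ell_k(x)=\tfrac12-\ip ex+\|\Pi x\|-\ip{y_k}x .
\]
Divide the first $m\lfloor T/m\rfloor\ge T/2$ rounds into $m$ equal phases. In phase $k$, use $f_t(x)=\frac18\ell_k(x)+\frac\alpha2\|x-e/2\|^2$. In the remaining rounds use only the quadratic term. On $\ball(1)$ the subgradients have norm at most $\sqrt3/8+3/4<1$, so \eqref{eq:loss} holds.

By Cauchy--Schwarz, $\sqrt N\|p\|\ge P_k-P_{k+1}$. So at $x=V(p)$, both $\ell_k(x)+\ip{y_{k+1}}x$ and $\ell_k(x)+\omega$ are at least $(1-P_1)/2$. Both functions are $4$-Lipschitz, and $20\eta=\omega/16$. By \eqref{eq:radius},
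\begin{equation}\label{eq:noprofit}
\ell_k(x)\ge-\frac\omega{16}-\min\{\omega,\ip{y_{k+1}}x\}\qquad\text{for all }x\in\cK .
\end{equation}
The comparator is $\bar u=V(1/M,\dots,1/M)$. It satisfies
\begin{equation}\label{eq:comparator}
\frac1m\sum_{k\le m}\ell_k(\bar u)\le\frac\omega{\sqrt m}-\frac\omega2\le-\frac{3\omega}8,\qquad\frac\alpha2\|\bar u-e/2\|^2\le\alpha m\omega^2\le65c_0\omega .
\end{equation}

\paragraph{One index per call.}
As in \cite{WS16,WGKT26}, we compare the game with a simulation. We may assume that queries are unit vectors, by answering the zero query with $0$. The simulation keeps a pointer $\pi$, initially $0$. The vectors $z_i$ with $i\le\pi$ and $y_k$ with $k\le k(\pi)$ count as \emph{revealed}. The pointer moves in two ways.
\begin{itemize}
\item At the start of phase $k$, set $\pi\leftarrow\max\{\pi,(k-1)N+1\}$.
\item On a query $n$, set $\pi\leftarrow\min\{\pi+1,M\}$. Then answer $V(p)+b(p)n$, where $p$ maximizes $J_n$ over the points of $\mathcal P$ supported on $\{1,\dots,\pi\}$.
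\end{itemize}
The losses and the simulated answers depend only on revealed vectors. Hence, given the learner's random seed and the vectors revealed so far, the other hidden vectors are still independent and uniform.

Let
\[
\nu=\min\Big\{\frac\omega{16},\ \frac{\eta}{2M\omega(m+2\sqrt N)}\Big\},\qquad d_0=\Big\lceil\frac{16(Q+T)}{\nu^2}\Big\rceil .
\]
Since $\eps\ge1/Q$, the dimension is polynomial in $T$ and $Q$. Let $\mathcal E$ be the event that every query or play $x$ in the simulation satisfies $|\ip x\zeta|\le\nu\|x\|$ for every hidden vector $\zeta$ that is unrevealed when $x$ is chosen. For each $x$, the conditional expectation of $\sum_\zeta\ip x\zeta^2$ over these vectors is at most $\|x\|^2/d_0$. Markov's inequality and a union bound give $\mathbb P(\mathcal E)\ge15/16$.

We claim that on $\mathcal E$ every simulated answer is the true one. Consider a query $n$, let $\pi$ be the updated pointer, and let $j>\pi$. When $n$ was chosen, $z_\pi$, $z_j$ and all $y_k$ with $k>k(\pi)$ were unrevealed. Moving mass from $p_j$ to $p_\pi$ keeps $P_1$ fixed and increases no $P_k$. At any $p\in\mathcal P$, the derivative of $J_n$ along this move is therefore at least
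\[
\frac\eta M\big(3(j-\pi)+2p_j-2p_\pi\big)-\omega(m+2\sqrt N)\nu\ \ge\ \frac\eta{2M}>0 .
\]
So $p_j^*=0$ for all $j>\pi$, which proves the claim. By induction over the calls, the simulation and the real game coincide on $\mathcal E$.

\paragraph{The regret.}
Call phase $k<m$ \emph{exposed} if $y_{k+1}$ is revealed before the last play of that phase. In that case the pointer reached each of the $N$ values $(k-1)N+2,\dots,kN+1$ through a call. These ranges are disjoint, so at most $Q/N\le m/16$ phases are exposed.

The plays in the real game lie in $\cK$. On $\mathcal E$, in a phase $k$ that is not exposed, \eqref{eq:noprofit} gives $\ell_k(x_t)\ge-\omega/16-\nu\ge-\omega/8$. In every other case it gives $\ell_k(x_t)\ge-\omega/8-\omega$. The expected fraction of phase rounds in this second case is at most $1/16+1/16$. So the expected average of $\ell_k(x_t)$ over the phase rounds is at least $-\omega/4$. The learner's quadratic terms are nonnegative. With \eqref{eq:comparator}, the expected regret is at least
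\[
\frac T2\cdot\frac18\Big(\frac{3\omega}8-\frac\omega4\Big)-65c_0\,\omega T\ \ge\ \frac{\omega T}{256}.
\]
This completes the proof. \qed

\end{document}
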